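# Private Hyperparameter Tuning with Per-Record Ex-Post Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

Ghazi et al. (2025) showed that one can select the best output of several differentially private (DP) mechanisms with different budgets and pay, ex post, only about twice the budget of the winner. This price is the same for every record. Many hyperparameters, however, decide whose data is used. We ask whether a record that only the losing candidates used has to pay.

We show that it pays a one-time fee, and we determine that fee. For any number of adaptively chosen selections from black-box $\varepsilon$-DP candidates, we give an algorithm with a pure ex-post guarantee of $3B+O(\varepsilon\log|\mathcal X|)$ for each record. Here $B$ is the total budget that the *winners* spent on *that record*, and $\mathcal X$ is the data universe. More generally, for $m$ selections among $n$ candidates in total and $T$ runs, the optimal fee is
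$$\Theta\Big(\varepsilon\cdot\min\{m,\log|\mathcal X|\}\cdot\frac{\log n}{\log T}\Big)$$
under mild conditions on the parameters.

The factor $3$ can be lowered to $2$ at the expense of a term $\tilde O(\sqrt{\varepsilon B})$. Such a term does not arise for uniform budgets, but we prove that it is necessary here when $\varepsilon$ is small. Over infinite universes, the fee is determined up to logarithmic factors by a Littlestone dimension.

## 1 Introduction

Differential privacy (DP) (Dwork et al., 2006) bounds the influence of any one record on the output of an algorithm. The bound is usually a single number, although an algorithm may use some records much more than others. This is captured by letting the budget depend on the record (see, e.g., Ebadi et al., 2015; Feldman and Zrnic, 2021). Datasets are finite multisets over a universe $\mathcal X$. We write $D\sim_x D'$ if one of them is the other with one more copy of $x$.

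**Definition 1 (Budget function).** A mechanism $\mathcal M$ has *budget function* $\varepsilon_{\mathcal M}:\mathcal X\to\mathbb R_{\ge0}$ if $\Pr[\mathcal M(D)=o]\le e^{\varepsilon_{\mathcal M}(x)}\Pr[\mathcal M(D')=o]$ for all $x$, all $D\sim_xD'$ and all outputs $o$.

For example, an $\varepsilon$-DP learner trained only on the records in $S\subseteq\mathcal X$ has budget function $\varepsilon\mathbf 1_S$.

**Ex-Post Tuning.** Liu and Talwar (2019) and Papernot and Steinke (2022) showed how to release the best of many runs of an $\varepsilon$-DP mechanism at a cost close to $2\varepsilon$. Cohen et al. (2023) obtained $2m\varepsilon+\varepsilon'$ for $m$ selections, for any $\varepsilon'>0$, by dropping runs with a hidden probability that all selections share. Ghazi et al. (2025) allowed the candidates to have different budgets $\varepsilon_j$. They use the ex-post DP of Wu et al. (2019), in which the guarantee may depend on the output. If candidate $j$ wins, their algorithm pays $2\varepsilon_j+\varepsilon'$, however large the budgets of the losers are.

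Budgets often vary across records as well as across candidates. This happens when one tunes the data sources, the time window, or a cap on contributions. The result of Ghazi et al. (2025) then charges everybody $2\max_x\varepsilon_j(x)+\varepsilon'$, including people whose data the winner never read, and these charges accumulate from one selection to the next. To do better, the guarantee must depend on both the record and the output.

**Definition 2 (Per-record ex-post DP).** A mechanism $\mathcal M$ has *bill* $\tilde\varepsilon$ if $\Pr[\mathcal M(D)=y]\le e^{\tilde\varepsilon(x,y)}\Pr[\mathcal M(D')=y]$ for all $x$, all $D\sim_xD'$ and all outputs $y$.

Unlike the ex-post per-instance loss of Redberg and Wang (2021), a bill does not depend on the rest of the dataset, so everyone can compute their own. Our question is:

> *Can each record be billed only for what the winners spent on it?*

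The difficulty is that a record can reveal itself by making the candidates that use it lose.

**Individual Charging.** Related guarantees are known in two settings. The first is approximate DP. It includes the greedy algorithms of Gupta et al. (2010), the sparse vector technique of Kaplan et al. (2021), target charging (Cohen and Lyu, 2023), and its combination with individual filters (Liu et al., 2026). These analyses discard an event of probability $\delta$ and pay an overhead that grows with $\log(1/\delta)$. The second is pure DP for scores of bounded sensitivity that cannot decrease when a record is added (Ghazi et al., 2024). To our knowledge, the question has not been studied for pure DP with general candidates, which is the setting of the $2\varepsilon_j+\varepsilon'$ theorem.

### 1.1 Our Contributions

Consider $m$ adaptively chosen selections among at most $n$ candidates in total, whose budget functions are bounded by $\varepsilon$. Let $B$ be the sum of the winners' budgets at a given record.

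Our main result (Theorems 6 and 8) is an algorithm with bill
$$3B+2\varepsilon\ln(22|\mathcal X|/\beta),$$
where $\beta$ is the probability that the *utility* guarantee fails. A record that no winner uses thus pays a fee independent of $m$ and $n$. The algorithm needs only logarithmically many runs per candidate. It also has bill $2B+O(\sqrt{\varepsilon B\ell}+\varepsilon\ell)$, where $\ell=\ln(22|\mathcal X|\sqrt m/\beta)$. With probability at least $1-\beta/2$ it simply runs each candidate a Poisson number of times and returns the best output. Pure privacy comes from the remaining event, in which it secretly drops runs on behalf of a random element of $\mathcal X$.

More runs buy a smaller fee, and we determine this tradeoff up to a constant factor (Corollary 12). The lower bound holds whatever is charged to the records that the winners do use. For a single selection among $d$ candidates, it shows that the per-record bill $2\varepsilon_j(x)+\varepsilon'$ needs $d^{\Omega(\varepsilon/\varepsilon')}$ runs, and $d^{O(\varepsilon/\varepsilon')}$ runs suffice.

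We next show that the form "twice the winners plus a small fee" does not extend to many selections with per-record budgets. For small $\varepsilon$, a term of order $\sqrt{\varepsilon B}$ is unavoidable up to logarithmic factors (Theorem 13).

Finally, for infinite universes, $\log|\mathcal X|$ is replaced, up to logarithmic factors, by the Littlestone dimension of the family of training sets (Theorem 14).

## 2 Preliminaries

**Repeated Selection.** A *candidate* is a mechanism $\mathcal M_j$ together with a public budget function $\varepsilon_j:\mathcal X\to[0,\varepsilon]$. Its outputs lie in a countable totally ordered set $\mathcal O$, where larger is better.

An *analyst* and a *tuner* interact for $m$ rounds. In each round the analyst submits between $1$ and $d$ candidates, which may depend on earlier releases. We put $n=md$ and number the candidates consecutively across rounds. The tuner sees the budget functions. Its only access to the dataset $D$ and to the mechanisms is to request independent runs $\mathcal M_j(D)$ of the current candidates. It ends the round by releasing either $\bot$ or a pair $(o,j)$ such that a run of $\mathcal M_j$ in this round returned $o$. In the latter case $j$ is a *winner*. Pairs are ordered lexicographically, with $\bot$ below all of them.

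We take analysts to be deterministic, since their coins can be fixed. The *transcript* $y=(y_1,\dots,y_m)$ of releases then determines all candidates. Let $P_D(y)$ be its probability and $W(y)$ its set of winners, and define
$$B(x,y)=\sum_{j\in W(y)}\varepsilon_j(x).$$
A tuner has bill $\tilde\varepsilon$ if its transcript satisfies Definition 2 for every $\mathcal O$ and every analyst.

**Performance Measures.** As in Ghazi et al. (2025), the tuner should match any quality that some candidate reaches with probability $\alpha$.

**Definition 3.** A round is *$\alpha$-good* if it releases a pair $(o,j)$ with $o\ge o^*$ for every $o^*$ such that $\Pr[\mathcal M_i(D)\ge o^*]\ge\alpha$ for some candidate $i$ of that round. A tuner

- is *$(\alpha,\beta)$-accurate* if, for every analyst and dataset, all rounds are $\alpha$-good with probability at least $1-\beta$;
- has *cost* $T$ if, for every analyst and dataset, the expected total number of runs is at most $T$;
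- has *fee* $F\ge0$ if it has a bill with $\tilde\varepsilon(x,y)\le F$ whenever $B(x,y)=0$.

The sets $\{o^*:\Pr[\mathcal M_i(D)\ge o^*]\ge\alpha\}$ are downward closed, hence nested. A single run of the candidate with the largest such set returns an output that qualifies for an $\alpha$-good round with probability at least $\alpha$.

**Batches.** Our algorithms have two parameters, $\theta\in(0,1]$ and $R>0$. Let
$$\varphi(p)=\frac{(1+Rp)^\theta-1}{n},\qquad \nu_i=\frac{(1+R)^\theta}{n}\left|\binom{\theta}{i}\right|\Big(\frac{R}{1+R}\Big)^i\quad(i\ge1).$$
Expanding $(1+R-R(1-p))^\theta$ by the binomial series gives
$$\varphi(p)=\sum_{i\ge1}\nu_i\big(1-(1-p)^i\big).\tag{1}$$
In particular, $\sum_i\nu_i=\varphi(1)$ and $\sum_ii\nu_i=\dot\varphi(0)\le R/n$, where a dot denotes a derivative. If $a\ge0$ and $p'\le e^ap$, then $1+Rp'\le e^a(1+Rp)$, and so
$$\varphi(p')+\tfrac1n\le e^{\theta a}\big(\varphi(p)+\tfrac1n\big),\qquad \dot\varphi(p')\ge e^{-(1-\theta)a}\dot\varphi(p).\tag{2}$$

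For $\theta<1$, the distribution $\nu/\varphi(1)$ is the truncated negative binomial distribution with shape $-\theta$ used by Papernot and Steinke (2022). For $\theta=1$ it is the point mass at $1$.

## 3 Warm-Up: A Few Selections

All our tuners execute a round by Algorithm 1. They differ only in how they choose the keep probabilities $v_j$. Everything except the returned element stays hidden.

---

**Algorithm 1.** One Round of Selection with Batch Dropping

**Parameters:** $\theta$, $R$, and a keep probability $v_j\in[0,1]$ for each candidate $j$ of the round.
**Require:** Dataset $D$.

1. For each candidate $j$:
   - Create a Poisson number of batches, with mean $\varphi(1)$.
   - Keep each batch independently with probability $v_j$.
   - For each kept batch, sample $i\sim\nu/\varphi(1)$ and run $\mathcal M_j(D)$ independently $i$ times.
2. Return the largest pair $(o,j)$ obtained, or $\bot$ if there was no run.

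---

The expected number of runs of each candidate is at most $R/n$, so every such tuner has cost $R$. Let $Q_j$ be the distribution of $\mathcal M_j(D)$. By (1) and Poisson thinning, for every $U\subseteq\mathcal O$,
$$\Pr[\text{no run of }\mathcal M_j\text{ lands in }U]=e^{-v_j\varphi(Q_j(U))}.\tag{3}$$
Thus a round whose keep probabilities all equal $v$ fails to be $\alpha$-good with probability at most $e^{-v\varphi(\alpha)}$.

Batches reduce the influence of the losers. By (2), a record changes the exponent in (3) by roughly a factor $e^{\theta\varepsilon}$ instead of $e^{\varepsilon}$. To use this, we split the probability of a transcript into two factors, one of which involves only the winners.

Suppose that each $v_j$ is determined by the public history and by hidden variables sampled at the start, independently of $D$. Fix an analyst and a transcript $y$, and write $W=W(y)$. Along $y$, the $v_j$ depend only on the hidden variables. For a candidate $j$ of round $t$, let $U_j=\{o':(o',j)>y_t\}$. Given $u\in[0,1]^W$, define
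$$p_j=Q_j(U_j)\quad(j\notin W),\qquad p_j=Q_j(U_j)+u_jq_j\quad(j\in W),$$
where $q_j=Q_j(o)$ for the released pair $(o,j)$. Primes denote the same quantities for $D'\sim_xD$.

**Lemma 4.** We have $P_D(y)=\int_{[0,1]^W}I_D(u)J_D(u)\,du$, where
$$I_D(u)=\prod_{j\in W}q_j\dot\varphi(p_j),\qquad J_D(u)=\mathbb E\Big[\prod_{j\in W}v_j\cdot\exp\Big(-\sum_jv_j\varphi(p_j)\Big)\Big],$$
and the expectation is over the hidden variables. Moreover, $p'_j\le e^{\varepsilon_j(x)}p_j$ for all $j$, and $I_D(u)\le e^{(2-\theta)B(x,y)}I_{D'}(u)$.

*Proof.* Condition on the hidden variables. Round $t$ releases $y_t$ exactly when no candidate $j$ of the round has a run in $U_j$ and, if $y_t=(o,i)$, some run of $\mathcal M_i$ equals $o$. By (3), a loser contributes the factor $e^{-v_j\varphi(p_j)}$, and a winner contributes
$$e^{-v_j\varphi(Q_j(U_j))}-e^{-v_j\varphi(Q_j(U_j)+q_j)}=\int_0^1v_jq_j\dot\varphi(p_j)e^{-v_j\varphi(p_j)}\,du_j.$$
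Multiplying these factors and averaging over the hidden variables gives the formula.

Definition 1 gives $p_j'\le e^{\varepsilon_j(x)}p_j$ and $q_j\le e^{\varepsilon_j(x)}q'_j$. By (2), the first of these gives $\dot\varphi(p_j)\le e^{(1-\theta)\varepsilon_j(x)}\dot\varphi(p'_j)$. The bound on $I_D$ follows. ∎

It remains to control $J_D$. The simplest choice is one keep probability shared by all candidates, as in Cohen et al. (2023). Their change of variables then applies, with $\theta\varepsilon$ in place of $\varepsilon$.

**Theorem 5 (Shared Dropping).** Sample $v$ uniformly from $[0,1]$ once, and use $v_j=v$ for all candidates of all rounds. This tuner has bill
$$(2-\theta)B(x,y)+(m+2)\theta\varepsilon.$$
It is $(\alpha,\beta)$-accurate if $\varphi(\alpha)\ge(1+\ln m)/\beta$.

*Proof.* Let $a=\theta\varepsilon$, $\Phi=\sum_j\varphi(p_j)$ and $\Phi'=\sum_j\varphi(p_j')$. There are at most $n$ candidates, so (2) gives $e^{-a}\Phi'\le\Phi+1-e^{-a}\le\Phi+a$. Restricting to $v\le e^{-a}$ and substituting $v=e^{-a}\tau$, we get
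$$J_{D'}(u)=\int_0^1v^{|W|}e^{-v\Phi'}dv\ge e^{-a(|W|+1)}\int_0^1\tau^{|W|}e^{-\tau(\Phi+a)}d\tau\ge e^{-a(m+2)}J_D(u).$$
The bill follows from Lemma 4. The probability that some round is not $\alpha$-good is at most $\int_0^\infty\min\{1,me^{-v\varphi(\alpha)}\}\,dv=(1+\ln m)/\varphi(\alpha)$. ∎

For $m=1$ and $\varepsilon'\le3\varepsilon$, take $\theta=\varepsilon'/(3\varepsilon)$. If $j$ wins, every record $x$ pays at most $2\varepsilon_j(x)+\varepsilon'$, and the cost is $\alpha^{-1}(1+d/\beta)^{3\varepsilon/\varepsilon'}$. The tuner does not even read the budget functions. Exponents of this type also occur in generalized private testing, for which Chaturvedi et al. (2026) use Poisson sampling at hidden random rates.

## 4 Per-Record Ex-Post Tuning

The fee in Theorem 5 grows with $m$ because changing $v$ affects every winner, including those that do not use $x$. One could instead give each $x\in\mathcal X$ its own copy of the hidden variable of Ghazi et al. (2025), acting only on the candidates that use $x$. A candidate that uses half of the universe would then be kept with probability $e^{-\Omega(|\mathcal X|)}$.

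We show that it suffices for each of these variables to be nonzero with a tiny probability, so that typically all of them vanish.

### 4.1 Dropping by Phantom Records

A *phantom* is a rule $g$ that assigns a weight $g_j\in[0,1]$ to each candidate $j$, based on the budget functions submitted so far. A finite family $\mathcal G$ of phantoms is a *cover* if, for every record $x$ and every possible sequence of candidates, some $g\in\mathcal G$ has $g_j=\varepsilon_j(x)/\varepsilon$ for all $j$. A finite universe has the obvious cover of size $|\mathcal X|$, with one phantom per record. Other covers appear in Section 6.

---

**Algorithm 2.** Hyperparameter Tuning with Phantom Dropping

**Parameters:** $\theta$, $R$, $\beta\in(0,1)$, and a cover $\mathcal G$ of size $N$. Let $\pi=\beta/(2N)$.
**Require:** Dataset $D$.

1. Independently for each $g\in\mathcal G$: with probability $\pi$ sample $k_g$ from the exponential distribution of mean $1$, and otherwise set $k_g=0$.
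2. In each round, release the output of Algorithm 1 with $v_j=\exp\big(-\sum_{g\in\mathcal G}g_jk_g\big)$.

---

Step 1 does not require enumerating $\mathcal G$. One can sample the binomial number of nonzero $k_g$ and then pick that many distinct phantoms uniformly.

**Theorem 6 (Per-Record Ex-Post Pure-DP).** Algorithm 2 has bill
$$\tilde\varepsilon(x,y)=2B+\theta\cdot\inf_{0<\xi\le1}\Big(\xi B+\frac{2\varepsilon}{\xi}\ln\frac{22N}{\xi\beta}\Big),\qquad\text{where }B=B(x,y).$$
In particular, with $\ell=\ln(22N\sqrt m/\beta)$,
$$\tilde\varepsilon(x,y)\le(2+\theta)B+2\theta\varepsilon\ln\frac{22N}{\beta}\qquad\text{and}\qquad\tilde\varepsilon(x,y)\le2B+\theta\big(\sqrt{8\varepsilon B\ell}+2\varepsilon\ell\big).$$

To see the idea, take $\theta=1$ and a record $x$ that no winner uses. Let $\Lambda$ be the expected number of runs that use $x$ and beat the released outputs. Without dropping, the probability of the transcript contains a factor $e^{-\Lambda}$. The record can change $\Lambda$ by about $\varepsilon\Lambda$, which may be huge.

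There is a second explanation for the same transcript: the phantom of $x$ was active and removed those runs. It has prior probability $\pi$, and its likelihood is insensitive to $x$. Once $\Lambda$ is well above $\ln(1/\pi)$, it is the more likely explanation. The privacy loss therefore stops growing at about $\varepsilon\ln(1/\pi)$. The following lemma makes this precise and also accounts for the winners, through the parameter $b$.

**Lemma 7.** Let $k$ be distributed as $k_g$ in Algorithm 2. Given $b\ge0$ and finitely many $g_j\in[0,1]$ and $\Lambda_j\ge0$, define
$$f(k)=\exp\Big(-bk-\sum_j\Lambda_je^{-g_jk}\Big),\qquad H(k)=\sum_jg_j\Lambda_je^{-g_jk}.$$
Then, for every $\xi\in(0,1]$,
$$\frac{\mathbb E[H(k)f(k)]}{\mathbb E[f(k)]}\le(1+\xi)b+1+\eta_0,\qquad\text{where }\eta_0=\frac2\xi\ln\frac4{\xi\pi}.$$

*Proof.* Let $\bar f=\int_0^\infty e^{-k}f(k)\,dk$, so that $\mathbb E[f]=(1-\pi)f(0)+\pi\bar f$. Since $\dot f=(H-b)f$, integration by parts gives
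$$\int_0^\infty e^{-k}H(k)f(k)\,dk=(b+1)\bar f-f(0)\le(b+1)\bar f.$$
Put $\omega=(1-\pi)f(0)/\mathbb E[f]\in[0,1]$ and $\eta=H(0)-(1+\xi)b$. Then
$$\frac{\mathbb E[Hf]}{\mathbb E[f]}\le\omega H(0)+(1-\omega)(b+1)\le(1+\xi)b+1+\omega\eta.$$
It suffices to show $\omega\eta\le\eta_0$, and we may assume $\eta>\eta_0$.

As $g_j\le1$, we have $H(k)\ge H(0)e^{-k}$. Integrating $\dot f/f=H-b$ and writing $\tau=1-e^{-k}$ gives
$$f(k)\ge f(0)\exp\big(H(0)\tau-bk\big).$$
The function $k/\tau=-\ln(1-\tau)/\tau$ is convex in $\tau$. It tends to $1$ at $0$ and is less than $2$ at $3/4$. Hence $k\le(1+\xi)\tau$ for $\tau\le3\xi/4$, and $f(k)\ge f(0)e^{\eta\tau}$ in that range. Since $d\tau=e^{-k}dk$,
$$\bar f\ge f(0)\int_{\xi/2}^{3\xi/4}e^{\eta\tau}d\tau\ge f(0)\,\frac\xi4\,e^{\xi\eta/2}.$$
It follows that $\omega\le f(0)/(\pi\bar f)\le e^{-\xi(\eta-\eta_0)/2}$. Finally, $\eta e^{-\xi\eta/2}$ is decreasing for $\eta\ge2/\xi$, and $\eta_0\ge2/\xi$. Thus $\omega\eta\le\eta_0$. ∎

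*Proof of Theorem 6.* Fix an analyst, a transcript $y$, datasets $D\sim_xD'$ and $\xi\in(0,1]$. Choose $g\in\mathcal G$ with $\varepsilon g_j=\varepsilon_j(x)$ for all candidates along $y$. Let $b=\sum_{j\in W}g_j=B/\varepsilon$.

We compare $J_D(u)$ with $J_{D'}(u)$ for a fixed $u$. Condition on all hidden variables except $k=k_g$. Then $v_j=w_je^{-g_jk}$ for constants $w_j\in(0,1]$. For $s\in[0,1]$, let
$$\Lambda_j(s)=w_j\Big(e^{s\theta\varepsilon g_j}\big(\varphi(p_j)+\tfrac1n\big)-\tfrac1n\Big)\ge0.$$
Let $f_s,H_s$ be the corresponding functions from Lemma 7, and let $\Psi(s)=\mathbb E[f_s(k)]$.

We have $\Lambda_j(0)=w_j\varphi(p_j)$. By Lemma 4 and (2), we also have $\Lambda_j(1)\ge w_j\varphi(p'_j)$. So the conditional value of $J_D(u)$ is $\Psi(0)\prod_{j\in W}w_j$, and that of $J_{D'}(u)$ is at least $\Psi(1)\prod_{j\in W}w_j$.

Next, $\dot\Lambda_j=\theta\varepsilon g_j(\Lambda_j+w_j/n)$ and there are at most $n$ candidates. By Lemma 7,
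$$-\dot\Psi(s)=\mathbb E\Big[f_s(k)\sum_j\dot\Lambda_j(s)e^{-g_jk}\Big]\le\theta\varepsilon\,\mathbb E\big[(H_s(k)+1)f_s(k)\big]\le\theta\varepsilon\big((1+\xi)b+2+\eta_0\big)\Psi(s).$$
Integrating $\dot\Psi/\Psi$ over $[0,1]$ and removing the conditioning, we obtain
$$J_D(u)\le\exp\big(\theta(1+\xi)B+\theta\varepsilon(2+\eta_0)\big)J_{D'}(u).$$
Since $4e<11$, we have $2+\eta_0\le\frac2\xi\ln\frac{11}{\xi\pi}=\frac2\xi\ln\frac{22N}{\xi\beta}$. Lemma 4 adds $(2-\theta)B$ to the exponent. The algorithm does not depend on $\xi$, so we may take the infimum.

The first special case is $\xi=1$. For the second, take $\xi=1$ if $B\le2\varepsilon\ell$, in which case $B\le\sqrt{2\varepsilon B\ell}$. Otherwise take $\xi=\sqrt{2\varepsilon\ell/B}$. Since $B\le m\varepsilon$, we have $\xi\ge1/\sqrt m$ in both cases, so the logarithm is at most $\ell$. ∎

Because the phantoms are rarely active, they have little effect on utility.

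**Theorem 8.** With $R=\alpha^{-1}\big((1+n\ln(2m/\beta))^{1/\theta}-1\big)$, Algorithm 2 is $(\alpha,\beta)$-accurate and has cost $R$. For $\theta=1$, it runs each candidate at most $\alpha^{-1}\ln(2m/\beta)$ times in expectation.

*Proof.* With probability at least $1-N\pi=1-\beta/2$, all $k_g$ vanish and all $v_j$ equal $1$. Given this event and the past, each round fails to be $\alpha$-good with probability at most $e^{-\varphi(\alpha)}=\beta/(2m)$. A union bound gives accuracy. The bounds on the number of runs were noted after Algorithm 1. ∎

### 4.2 An Ex-Ante Guarantee via Individual Filtering

The bill can be capped in advance with an individual filter in the style of Feldman and Zrnic (2021). Here the filter needs to count only the winners.

**Corollary 9.** Let $\mathcal X$ be finite and fix $\bar B\ge0$. In Algorithm 2 with the obvious cover, apply each $\mathcal M_j$ only to those records $x$ for which $\varepsilon_j(x)$, plus the amount that earlier winners spent on $x$, is at most $\bar B$. Then the whole interaction is $\big((2+\theta)\bar B+2\theta\varepsilon\ln(22|\mathcal X|/\beta)\big)$-DP, for every $m$ and $d$.

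*Proof.* Whether $x$ passes the filter depends only on $x$ and the public history. The filtered mechanism is therefore a candidate whose budget function equals $\varepsilon_j$ on the records that pass and $0$ on the others. We give Algorithm 2 these budget functions. Each round has at most one winner, so $B(x,y)\le\bar B$ always, and Theorem 6 applies. ∎

## 5 Lower Bounds

From now on, *accurate* means $(\frac14,\frac14)$-accurate. We show that both additive terms in Theorem 6 are needed, starting with the fee.

### 5.1 The Optimal Fee

**Theorem 10.** Let $\varepsilon\le1$, $d\ge2$ and $T\ge n$. Let $r\in[m]$ satisfy $2^r\lceil8\ln n\rceil\le|\mathcal X|$. Every accurate tuner with cost $T$ and fee $F$ has
$$F\ge\frac{\varepsilon\,r\ln(n/(4r))}{90\ln T}.$$

The proof is a packing argument (cf. Hardt and Talwar, 2010). We construct many small datasets, each of which forces its own transcript although no winner uses any of its records. An error-correcting code lets a few records make all but one of many candidates lose. This is what produces the product of $r$ and $\log n$.

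For $S\subseteq\mathcal X$, the *test* $\mathcal M_S$ outputs $2$ with probability $\frac12e^{-\varepsilon|D\cap S|}$ and $0$ otherwise, where records are counted with multiplicity. It has budget function $\varepsilon\mathbf 1_S$, because $(1-pe^{-\varepsilon})/(1-p)\le2-e^{-\varepsilon}\le e^\varepsilon$ for $p\le\frac12$. The *default* candidate always outputs $1$ and has budget function $0$. Put
$$\Delta=\lceil\ln(6T)/\varepsilon\rceil\le5.1\ln(T)/\varepsilon,$$
where the inequality uses $\varepsilon\le1$ and $T\ge2$.

Consider an analyst who submits the default and at most $d-1$ tests in every round. Call a pair $(D,y)$ *clean* if the following hold in every round along $y$:

- each submitted test has $|D\cap S|=0$ or $|D\cap S|\ge\Delta$;
- at most one submitted test has $|D\cap S|=0$;
- $y$ releases the output $2$ of that test if there is one, and the output of the default otherwise.

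**Lemma 11.** Suppose that such an analyst has $K\ge2$ clean pairs with distinct transcripts and datasets of size at most $s$. Then every accurate tuner with cost $T$ and fee $F$ has $F\ge\ln(K)/(3s)$.

*Proof.* Let $(D,y)$ be clean. On input $D$, the probability that some run of a test with $|D\cap S|\ge\Delta$ returns $2$ is at most $T\cdot\frac12e^{-\varepsilon\Delta}\le\frac1{12}$. If this does not happen and all rounds are $\frac14$-good, then the transcript is $y$, by induction on the rounds. Hence $P_D(y)\ge\frac23$.

Every $x\in D$ has $B(x,y)=0$. Removing the records one at a time gives $P_\emptyset(y)\ge\frac23e^{-Fs}$. Summing over the $K$ transcripts yields $Fs\ge\ln(2K/3)\ge\frac13\ln K$. ∎

*Proof of Theorem 10.* We may assume $n>4r$. Let $K_0=(d-1)\lfloor m/r\rfloor$, so that $1<n/(4r)\le K_0\le n$, and let $\lambda=\lceil8\ln n\rceil$. By Hoeffding's inequality, a Hamming ball of radius $\lambda/4$ contains at most a fraction $e^{-\lambda/8}\le1/n$ of $\{0,1\}^\lambda$. We can thus greedily choose words $C(1),\dots,C(K_0)\in\{0,1\}^\lambda$ at pairwise distance at least $\lambda/4$.

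Identify $[\lambda]\times\{0,1\}^r$ with a subset of $\mathcal X$. For $t\in[r]$ and $c\in[K_0]$, let
$$S_{t,c}=\{(i,a)\in[\lambda]\times\{0,1\}^r:a_t\ne C(c)_i\}.$$
The analyst uses $r$ blocks of $\lfloor m/r\rfloor$ rounds. In block $t$ it submits the tests for $S_{t,1},\dots,S_{t,K_0}$, with $d-1$ in each round. Any remaining rounds contain only the default.

For $z\in[K_0]^r$, let $D_z$ contain $\lceil4\Delta/\lambda\rceil$ copies of the record $\big(i,(C(z_1)_i,\dots,C(z_r)_i)\big)$ for every $i\in[\lambda]$. This record lies in $S_{t,c}$ exactly when $C(z_t)_i\ne C(c)_i$. So $|D_z\cap S_{t,c}|$ is $0$ if $c=z_t$ and at least $\Delta$ otherwise. Thus $D_z$ belongs to a clean pair whose transcript determines $z$. Also,
$$|D_z|\le4\Delta+\lambda\le30\ln(T)/\varepsilon.$$
Lemma 11 with $K=K_0^r$ completes the proof. ∎

These tests succeed when a count is *small*. The monotonicity assumption of Ghazi et al. (2024) excludes them, which is consistent with their bounds being independent of $\mathcal X$.

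Together with our algorithms, Theorem 10 determines the fee.

**Corollary 12 (Optimal Fee).** Let $\mathcal X$ be finite and $r=\min\{m,\lfloor\frac12\log_2|\mathcal X|\rfloor\}$. Suppose that $\varepsilon\le1$, $d\ge2$, $|\mathcal X|\ge\lceil8\ln n\rceil^2$, $n\ge16r^2$ and $T\ge16n(1+\ln m)$. The optimal fee of an accurate tuner with cost $T$ is
$$\Theta\Big(\varepsilon\cdot\min\{m,\log|\mathcal X|\}\cdot\frac{\log n}{\log T}\Big).$$
A fee $F$ of this order is attained by a tuner with bill $3B(x,y)+F$.

*Proof.* The assumptions give $2^r\lceil8\ln n\rceil\le|\mathcal X|$ and $n/(4r)\ge\sqrt n$, so Theorem 10 gives the lower bound. For the upper bound, set $R=T$ and
$$\theta=\frac{\ln(1+4n(1+\ln m))}{\ln(1+T/4)}.$$
Then $\theta\le1$, $\theta=O(\log n/\log T)$, and $\varphi(\frac14)=4(1+\ln m)\ge\ln(8m)$. The tuner of Theorem 5 is accurate and has fee $O(\theta\varepsilon m)$. Algorithm 2 with $\beta=\frac14$ is accurate by the proof of Theorem 8 and has fee $O(\theta\varepsilon\log|\mathcal X|)$. We use the better of the two. ∎

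### 5.2 The Price of the Factor 2

When all budgets equal $\varepsilon$, the algorithm of Cohen et al. (2023) is $(2m+1)\varepsilon$-DP at polynomial cost. With per-record budgets, the factor $2$ forces a much larger additive term.

**Theorem 13.** Let $m$ be a power of two, $|\mathcal X|\ge m$, $\varepsilon\le\frac14$, $T\ge1$ and $\sqrt m\ge100\ln(12T)$. If an accurate tuner with cost $T$ has bill $2B(x,y)+\Gamma$, then
$$\Gamma\ge\min\Big\{1,\ \frac{\varepsilon\sqrt m}{64\ln(12T)}\Big\}.$$
This holds even for $d=1$ and non-adaptive analysts.

For $\varepsilon\le1/\sqrt m$, the bound is $\Omega(\varepsilon\sqrt m/\log T)$. With $d=1$ and $|\mathcal X|=m$, Theorem 6 with the parameters of Corollary 12 achieves $\Gamma=O(\varepsilon\sqrt m\log^{3/2}m/\log T)$.

The idea is that a candidate can use up its entire allowance of $2\varepsilon$ through a label that the tuner cannot interpret. The released scores must then satisfy a one-sided form of $\Gamma$-DP on their own. But these scores estimate $m$ counts, so a reconstruction attack applies (Dinur and Nissim, 2003). We use its Hadamard version (Dwork and Yekhanin, 2008).

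*Proof.* In this proof, let $\Delta=2\ln(12T)/\varepsilon$ and $\kappa=\lceil16\Delta/\sqrt m\rceil$. Note that $\varepsilon\kappa\le0.25+0.32<\ln2$. Choose $\varepsilon_0\in[\varepsilon/2,\varepsilon)$ with $e^{(\varepsilon-\varepsilon_0)\kappa m}\le1.1$. Let $h(i)\propto e^{-\varepsilon_0|i|}$ be the discrete Laplace distribution on $\mathbb Z$. Its mass on $[i,\infty)$ is $e^{-\varepsilon_0i}/(1+e^{-\varepsilon_0})$ for integers $i\ge0$. Hence a sample from $h$ is at least $\kappa$ with probability at least $\frac14$, and it exceeds $\Delta$ with probability at most $1/(12T)$.

Identify $[m]$ with a subset of $\mathcal X$. Let $V$ be an $m\times m$ Hadamard matrix whose first row is all ones, and let $S_j=\{x\in[m]:V_{jx}=1\}$. For $z\in\{0,1\}^m$, let $D_z$ contain $\kappa$ copies of each $x$ with $z_x=1$, and let $c_j(z)=|D_z\cap S_j|$. In both experiments below, round $j$ has one candidate, with budget function $\varepsilon\mathbf 1_{S_j}$. It outputs a pair (score, label) in $\mathbb Z\times\mathbb N$, ordered lexicographically. Let $Z$ be a large integer.

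*The plain experiment.* The score is $|D\cap S_j|$ plus a sample from $h$, and the label is independent and uniform in $[2Z]$. Let $P_z(\mathbf o)$ be the probability that the released scores on $D_z$ are $\mathbf o\in\mathbb Z^m$. Define
$$\mathrm{Near}(z)=\{\mathbf o:0\le o_j-c_j(z)\le\Delta\ \ \forall j\},\qquad\mathrm{Good}(z)=\{\mathbf o:\kappa\le o_j-c_j(z)\le\Delta\ \ \forall j\}.$$
By accuracy and a union bound over the runs,
$$P_z(\mathrm{Good}(z))\ge\tfrac34-\tfrac1{12}=\tfrac23.\tag{4}$$

*The marked experiment.* Let $\gamma=1-e^{\varepsilon_0-\varepsilon}$. For integers $o$ and $c\ge0$, let
$$\mu(o,c)=\gamma e^{-\varepsilon c}\,\frac{h(o)}{h(o-c)}\in(0,\gamma].$$
Fix $A\subseteq[2Z]$ of size $Z$. The candidate draws its score $o$ as before and *marks* it with probability $\mu(o,c)$, where $c=|D\cap S_j|$. The label is uniform in $A$ if the score is marked, and uniform in $[2Z]\setminus A$ otherwise.

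A marked score $o$ has probability $\gamma e^{-\varepsilon c}h(o)$, and an unmarked one has probability $h(o-c)(1-\mu(o,c))$. When $c$ changes by one, the first changes by a factor $e^{\varepsilon}$, and the second by at most $e^{\varepsilon_0}/(1-\gamma)=e^\varepsilon$. So this is a valid candidate for every $A$.

Let $P_z^*(\mathbf o)$ be the probability, averaged over a uniformly random $A$, that on $D_z$ the released scores are $\mathbf o$ and all released labels lie in $A$. Suppose $z_x=0$, and let $z'$ be $z$ with that bit set to $1$. Let $b=|\{j:x\in S_j\}|$. Applying the bill $\kappa$ times for each $A$ and averaging gives
$$P^*_z(\mathbf o)\le e^{\kappa(2\varepsilon b+\Gamma)}P^*_{z'}(\mathbf o).\tag{5}$$

*Comparing the experiments.* We claim that, for every positive integer $T'$,
$$\Big|P^*_z(\mathbf o)-P_z(\mathbf o)\prod_j\mu(o_j,c_j(z))\Big|\le\zeta:=\frac{T}{T'}+\frac{T'^2}{Z}.\tag{6}$$
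To see this, give each run of the plain experiment an invisible mark, independently with probability $\mu(o,c)$. Attribute each release to the first run of its round that produced it. Then $P_z(\mathbf o)\prod_j\mu(o_j,c_j(z))$ is the probability that the released scores are $\mathbf o$ and all released runs are marked.

Now couple the two experiments run by run. Suppose that the first $i$ runs agree and have distinct labels. The next score and mark have the same distribution in both. In each experiment the next label repeats an earlier one with probability at most $i/Z$. Otherwise, by symmetry, it is uniform among the unused labels. So the coupling fails within $T'$ runs with probability at most $T'^2/Z$. The plain experiment makes more than $T'$ runs with probability at most $T/T'$. This proves (6).

If $\mathbf o\in\mathrm{Good}(z)$ and $x\in S_j$, then $o_j\ge c_j(z)+\kappa=c_j(z')$, and therefore
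$$\mu(o_j,c_j(z'))=e^{-(\varepsilon+\varepsilon_0)\kappa}\mu(o_j,c_j(z)).$$
For $x\notin S_j$ the factor is unchanged. Substituting (6) into (5) and dividing by $\prod_j\mu(o_j,c_j(z))$ gives
$$P_z(\mathbf o)\le e^{(\varepsilon-\varepsilon_0)\kappa b}e^{\kappa\Gamma}P_{z'}(\mathbf o)+O(\zeta)\qquad\text{for all }\mathbf o\in\mathrm{Good}(z).$$
Neither the hidden constant nor the finite sets $\mathrm{Good}(z)$ depend on $T'$ or $Z$. Taking $T'$ and then $Z$ large enough, we obtain
$$P_z(E)\le1.1\,e^{\kappa\Gamma}P_{z'}(E)+0.01\qquad\text{for all }E\subseteq\mathrm{Good}(z).\tag{7}$$

*Reconstruction.* We have $\kappa Vz=2c(z)-c_1(z)\mathbf 1$. Let $\hat z(\mathbf o)$ be a point of $\{0,1\}^m$ nearest to $\kappa^{-1}V^{-1}(2\mathbf o-o_1\mathbf 1)$. If $\mathbf o\in\mathrm{Near}(z)$, then $2\mathbf o-o_1\mathbf 1$ is within $2\Delta$ of $\kappa Vz$ in every coordinate. Since $V/\sqrt m$ is orthogonal, the squared Euclidean error before rounding is at most $4\Delta^2/\kappa^2$. Thus $\hat z(\mathbf o)$ and $z$ differ in at most $16\Delta^2/\kappa^2\le m/16$ coordinates.

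Apply (7) to $E=\{\mathbf o\in\mathrm{Good}(z):\hat z(\mathbf o)_x=0\}$, and average over the $m2^{m-1}$ pairs $(z,x)$ with $z_x=0$. A vector in $\mathrm{Good}(z)\setminus E$ lies in $\mathrm{Near}(z)$ and gets bit $x$ of $z$ wrong. A vector in $E$ lies in $\mathrm{Near}(z')$ and gets bit $x$ of $z'$ wrong. So the averages of $P_z(\mathrm{Good}(z)\setminus E)$ and of $P_{z'}(E)$ are each at most $2^m(m/16)/(m2^{m-1})=\frac18$. With (4), this gives
$$\tfrac23-\tfrac18\le\tfrac{1.1}8e^{\kappa\Gamma}+0.01,$$
and hence $\Gamma\ge1/\kappa$. Either $\kappa=1$ or $\kappa\le32\Delta/\sqrt m$, which yields the theorem. ∎

## 6 Infinite Universes

If $\mathcal X$ is infinite and all training sets are allowed, Theorem 10 forces the fee to grow with $m$. In applications, the training sets come from a structured family $\mathcal S\subseteq2^{\mathcal X}$. In this section, analysts may only submit budget functions $\varepsilon\mathbf 1_S$ with $S\in\mathcal S$, and we assume $\emptyset\in\mathcal S$.

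Consider a complete binary tree whose internal nodes are labeled by sets in $\mathcal S$. A record $x$ *follows* the path that turns right at $S$ exactly when $x\in S$. Let $L$ be the supremum of the depths of such trees in which every root-to-leaf path is followed by some record. This is the Littlestone dimension of the class of functions $S\mapsto\mathbf 1_S(x)$, indexed by $x\in\mathcal X$. The same dimension is known to give lower bounds for pure-DP learning (Feldman and Xiao, 2014).

We use the following result of Ben-David et al. (2009). For a class of Littlestone dimension $L$ and a horizon $n$, there are at most $\sum_{i\le L}\binom ni\le(n+1)^L$ deterministic *experts*. Each expert labels instances online and sees only the instances. For every sequence of $n$ instances and every function in the class, some expert outputs exactly the values of that function.

**Theorem 14.** Let $\varepsilon\le1$ and $d\ge2$.

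1. If $L<\infty$, there is an accurate tuner with cost $4n\ln(8m)$ and bill $3B(x,y)+2\varepsilon\big(L\ln(n+1)+\ln88\big)$.
2. Every accurate tuner with cost $T\ge n$ has fee at least $\varepsilon\min\{m,L\}/(23\ln T)$.

*Proof.* The experts, applied to the sequence of submitted sets, form a cover of size at most $(n+1)^L$. Theorems 6 and 8 with $\theta=1$ and $\alpha=\beta=\frac14$ give the first claim.

For the second claim, let $r=\min\{m,L\}$, which we may assume is positive. Take a tree of depth $r$ in which every path is followed by a record. The analyst starts at the root. At a node labeled $S$ it submits $\mathcal M_S$ and the default, and it turns left exactly when $\mathcal M_S$ wins. After reaching a leaf it submits only the default.

For each path, take the dataset consisting of $\Delta=\lceil\ln(6T)/\varepsilon\rceil$ copies of a record that follows it. This dataset forms a clean pair with a transcript that traces the path. Lemma 11 gives $F\ge r\ln(2)/(3\Delta)\ge\varepsilon r/(23\ln T)$. ∎

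Thus, for fixed $d\ge2$ and cost polynomial in $m$, every family $\mathcal S$ either admits fee $O(\varepsilon\log m)$ or requires fee $\Omega(\varepsilon m/\log m)$. Choosing one of infinitely many disjoint data sources is of the first kind, since $L=1$. Adaptively choosing a cutoff on real-valued timestamps is of the second kind.

## 7 Conclusion and Open Problems

Under pure DP, a record that only the losers use pays a one-time fee for any number of selections, and we have determined this fee up to a constant factor.

Three questions remain. First, Theorems 6 and 13 leave a polylogarithmic gap in the square-root term, and the lower bound is informative only for small $\varepsilon$. Second, is there a parameter of $\mathcal S$ that determines the fee without the logarithmic gaps of Theorem 14? Third, our results assume pure-DP candidates. What is the optimal fee when candidates have per-record Rényi budgets, as in DP-SGD, and the guarantee is the ex-post Rényi DP of Ghazi et al. (2025)?
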